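\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\allowdisplaybreaks

\title{\bf Support and prior concentration of thinned dependent Dirichlet processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The thinned dependent Dirichlet process is known to have full weak support when certain initial patterns of its thinning variables have positive probability. We replace this sufficient condition by a characterization and by two-sided estimates of prior mass, for any number of groups and any distribution of the thinning variables. Both are governed by one statistic, the number of collisions that occur when atoms are handed out greedily to the groups. The support is full exactly when this number can be finite however many atoms each group requests. Its exponential generating function controls the probability of small Wasserstein balls, from above and below when the centers have disjoint supports. We obtain exact constants: at $G$ mutually singular targets of equal complexity, the logarithmic prior cost is $G$ times that of one Dirichlet process under Bernoulli thinning, and $G(G+1)/2$ times under eventually single-atom Poisson thinning. For Gaussian mixtures, the same criterion decides posterior consistency. Under Bernoulli thinning with fixed probabilities, each group has a contraction bound that holds whatever the size and content of the other samples.
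\end{abstract}

\section{Introduction}

Priors for collections of related distributions have been a central subject of Bayesian nonparametrics since the dependent Dirichlet process (DDP) of \citet{Mac00}; \citet{Fra25} give a general account. Many of them start from the representation, due to \citet{Set94}, of the Dirichlet process (DP) with concentration $\alpha>0$ and base measure $P_0$:
\begin{equation}\label{eq:DP}
p=\sum_{j\ge1}v_j\prod_{i<j}(1-v_i)\,\delta_{\theta_j},
\end{equation}
where the $v_j\sim\mathrm{Beta}(1,\alpha)$ and $\theta_j\sim P_0$ are all independent. One way to create dependence is to let each group use only some terms of a common series. This is done in the local DP of \citet{Chu11}, in the atom-skipping model of \citet{Bi23}, and in the thinned-DDP of \citet{DNO25}, where an arbitrary binary array selects the terms of \eqref{eq:DP}.

A basic requirement on such a prior is that dependence should not rule out any configuration of the groups. For a single species sampling process, full weak support was characterized by \citet{Bis14}, and \citet{Gil26} and \citet{Men26} treat recent constructions. For DDPs, sufficient conditions are given by \citet{Bar12} and \citet{Itu22}. Posterior behavior depends also on how much mass a neighborhood receives. \citet{Ngu16} uses a lower bound on the DP probability of Wasserstein balls to study the hierarchical DP. \citet{Cat22} derive contraction rates for hierarchical DP mixtures, and their rates depend on how the group sizes are related.

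For the thinned-DDP, the strongest result we know is Proposition~4 of \citet{DNO25}. It is stated for two groups, with the remark that it extends to more. It gives full weak support provided that, for every $m$, with positive probability the first $m$ atoms belong to the first group alone and the next $m$ are retained by the second. It does not say which thinning laws have full support, and it cannot distinguish between those that do.

We answer both questions by means of a collision count attached to the thinning array. Proposition~\ref{prop:support} gives a necessary and sufficient condition for full support. Proposition~\ref{prop:mass}, our main result, is its quantitative form. It bounds the probability of a small ball by the product of two factors, one present also for independent DPs and one that depends only on the law of the collision count. It yields exact logarithmic asymptotics for all four thinning priors proposed by \citet{DNO25}. Our lower bounds develop their idea of reserving a separate block of beta variables for each group. The upper bounds rest on a converse: a realization can approximate mutually singular targets only by making such a reservation, and the greedy one is the most economical.

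Section~\ref{sec:support} defines the collision count and characterizes full support. Section~\ref{sec:mass} estimates prior mass and compares Bernoulli and Poisson specifications. Section~\ref{sec:mix} turns to posterior consistency and contraction in mixture models. All proofs are in the Supplementary Material.

\section{Weak support via collision counts}\label{sec:support}

Let $\Theta$ be an infinite separable metric space and let $P_0$ have support $\Theta$. Let $\ell_{j,g}\in\{0,1\}$, for $j\ge1$ and $g=1,\dots,G$, form an array $\ell_{1:G}$ that is independent of $(v_j,\theta_j)_{j\ge1}$, with $\sum_j\ell_{j,g}=\infty$ almost surely for each $g$. Its distribution, the \emph{thinning law}, is otherwise arbitrary and may be a point mass. The thinned-DDP is the vector $p_{1:G}$ given by
\[
p_g=\sum_{j\ge1}\omega_{j,g}\delta_{\theta_j},\qquad
\omega_{j,g}=v_j\ell_{j,g}R_{j,g},\qquad
R_{j,g}=\prod_{i<j}(1-v_i\ell_{i,g}).
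\]
Each $p_g$ is a DP. We write $S_j=\{g:\ell_{j,g}=1\}$ for the set of groups that retain the $j$th atom.

Weak convergence on the space $\mathcal P(\Theta)$ of probability measures is metrized by the Wasserstein distance $W(p,q)=\inf\E\min\{\dist(X,Y),1\}$, with infimum over couplings of $p$ and $q$. For a target $q_{1:G}\in\mathcal P(\Theta)^G$, define the event
\[
B_\eps(q_{1:G})=\{W(p_g,q_g)<\eps\text{ for all }g\}.
\]
The weak support is the set of targets for which this event has positive probability for every $\eps>0$. We call a target \emph{singular} if its components are pairwise mutually singular.

\begin{definition}\label{def:D}
Fix positive integer quotas $k=(k_1,\dots,k_G)$ and examine the steps $j=1,2,\dots$ in order. Let $U_j$ be the set of \emph{waiting} groups, namely those $g$ that have been assigned fewer than $k_g$ steps before $j$. If $S_j\cap U_j=\{g\}$, step $j$ is \emph{assigned} to $g$. If $|S_j\cap U_j|\ge2$, step $j$ is a \emph{collision}. Otherwise nothing happens. Let $D_k\le\infty$ be the total number of collisions, and put
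\[
\Phi_k(x)=\sum_{m=0}^\infty\Pr(D_k=m)\,\frac{x^m}{m!},\qquad x>0 .
\]
\end{definition}

Every group belongs to infinitely many $S_j$, so $D_k<\infty$ if and only if all quotas are eventually filled. The interpretation is as follows. A group that has filled its quota can have spent almost all of its stick, and is then insensitive to later atoms. An atom retained by two waiting groups affects both, so it must be given a negligible weight if their targets have nothing in common. The rule resembles the peeling decoder for erasure codes \citep{Di02}.

\begin{prop}\label{prop:support}
For any $G$ and any thinning law, the following are equivalent.
\begin{enumerate}
\item[(i)] The weak support is $\mathcal P(\Theta)^G$.
\item[(ii)] $\Pr(D_k<\infty)>0$ for every $k\in\NN^G$.
\item[(iii)] There is an ordering $g_1,\dots,g_G$ of the groups such that, for every $m$, with positive probability $(S_j)_{j\ge1}$ has a subsequence made of $G$ successive blocks of $m$ sets, in which each set of the $i$th block contains $g_i$ and none of $g_{i+1},\dots,g_G$.
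\item[(iv)] The weak support contains a singular target whose components all have infinite support.
\end{enumerate}
More precisely, a singular target $q_{1:G}$ is in the weak support if and only if $\Pr(D_k<\infty)>0$ for all $k\in\NN^G$ with $k_g\le|\supp q_g|$ for each $g$. If $\Theta$ has no isolated points and (i) fails, the weak support is nowhere dense.
\end{prop}

The subsequence in (iii) need not start at the first index or consist of adjacent indices. For $G=2$ the criterion says that the number of disagreements, $\sum_j|\ell_{j,1}-\ell_{j,2}|$, is not almost surely bounded by a constant. For example, take $\ell_{j,2}=1$ for all $j$, and $\ell_{j,1}=0$ exactly when $j\in\{2,4,8,\dots\}$. This array gives full support, although the condition of \citet{DNO25} fails under either labeling of the groups. Proposition~\ref{prop:support} also settles full support in the product topology when the thinning variables are indexed by a continuous covariate, since basic neighborhoods involve finitely many covariate values.

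\section{Prior mass of small balls}\label{sec:mass}

In this section $\Theta\subseteq\R^d$ carries the Euclidean metric and contains a closed cube $Q$ on which $P_0$ dominates a positive multiple of Lebesgue measure. The normal-inverse gamma distribution is an example, with $d=2$. We call $q\in\mathcal P(\Theta)$ \emph{regular} if $q(Q)=1$ and the absolutely continuous part of $q$ is nonzero. Let $\varphi$ be the density of that part, and let $e_m(q)=\inf_{|F|\le m}\int\dist(x,F)\,q(dx)$ be the quantization error. Zador's theorem \citep[Theorem~6.2]{Gra00} states that
\begin{equation}\label{eq:zador}
\kappa(q):=\lim_{m\to\infty}m\,e_m(q)^d=J_d\Big(\int\varphi^{d/(d+1)}\Big)^{d+1}\in(0,\infty),
\end{equation}
where $J_d$ depends only on $d$, and $J_1=1/4$. Thus about $\kappa(q)\eps^{-d}$ atoms are needed to approximate $q$ within $\eps$. We write $\kappa_g=\kappa(q_g)$ and $k!=\prod_gk_g!$.

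\begin{prop}\label{prop:mass}
Let $q_1,\dots,q_G$ be regular, let $\delta\in(0,1)$, and set $k_g^\pm=\lceil(1\pm\delta)\kappa_g\eps^{-d}\rceil$. There are constants $C,\eps_0>0$, not depending on the thinning law, such that for all $\eps<\eps_0$
\begin{equation}\label{eq:lower}
\Pr\{B_\eps(q_{1:G})\}\ \ge\ e^{-C\eps^{-d}}\,\frac{\Phi_{k^+}(\eps/C)}{k^+!},
\end{equation}
and, if the $q_g$ have pairwise disjoint supports,
\begin{equation}\label{eq:upper}
\Pr\{B_\eps(q_{1:G})\}\ \le\ e^{C\eps^{-d}}\,\frac{\Phi_{k^-}(C\eps)}{k^-!}.
\end{equation}
If the target is only singular, \eqref{eq:upper} holds with $\Phi_{k^-}(1)$ in place of $\Phi_{k^-}(C\eps)$.
\end{prop}

Since $\log k^\pm!\sim(1\pm\delta)\,d\,\eps^{-d}\log(1/\eps)\sum_g\kappa_g$, the exponential prefactors are of lower order. We define the \emph{cost} of a target by
\[
I(q_{1:G})=\lim_{\eps\to0}\frac{-\log\Pr\{B_\eps(q_{1:G})\}}{d\,\eps^{-d}\log(1/\eps)},
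\]
when the limit exists. For $G=1$ there are no collisions and the cost is $\kappa(q)$, so independent DPs have cost $\sum_g\kappa_g$. The factor $\Phi_k$, which is at most one on $(0,1]$, is therefore the price of dependence. We now evaluate it for specific priors.

\subsection{Bernoulli-type priors}

Suppose that the sets $S_j$ are independent and identically distributed (iid). This is the dependent-Bernoulli prior of \citet{DNO25}. It includes Bernoulli thinning, where the $\ell_{j,g}$ are independent with success probabilities $\pi_g\in(0,1)$.

\begin{cor}\label{cor:bern}
\begin{enumerate}
\item[(a)] For iid sets $S_j$, the weak support is full if and only if
\begin{equation}\label{eq:stop}
\Pr(|S_1\cap U|=1)>0\quad\text{for every nonempty }U\subseteq\{1,\dots,G\}.
\end{equation}
Under \eqref{eq:stop}, every singular target with regular components has cost $\sum_g\kappa_g$. If \eqref{eq:stop} fails, no singular target is in the support.
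\item[(b)] Consider Bernoulli thinning, with $(\pi_1,\dots,\pi_G)$ fixed or drawn from any prior on $(0,1)^G$. If the $q_g$ are regular and any two are equal or mutually singular, the cost is the sum of $\kappa(q)$ over the distinct measures $q$ among $q_1,\dots,q_G$.
\item[(c)] Consider Bernoulli thinning with $G=2$ and $\pi_1=\pi_2=\pi$. Let $q_1,q_2$ be regular with disjoint supports and $\kappa_1=\kappa_2=\kappa$. For almost every array $\ell_{1:2}$, the cost conditional on that array is $\kappa\{2+(1+1/d)\pi/(1-\pi)\}$.
\end{enumerate}
\end{cor}

By (b), Bernoulli thinning has the same cost as a prior that knows which groups coincide, pools them, and uses independent DPs for the pooled groups. Part (c) shows that this property comes from randomizing the array: a typical fixed array also gives full support, but at a strictly higher cost. Part (a) shows that full support cannot be checked on subvectors. If $G\ge3$ and $S_1$ is uniform on the two-element sets, any $G-1$ components have full support, while \eqref{eq:stop} fails for $U=\{1,\dots,G\}$. Sets violating \eqref{eq:stop} are the stopping sets of \citet{Di02}.

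For arbitrary regular targets, \eqref{eq:lower} and the case $G=1$ show that under Bernoulli thinning all limit points of the ratio defining the cost lie in $[\max_g\kappa_g,\sum_g\kappa_g]$. We do not determine the constant when distinct targets overlap.

\subsection{Poisson-type priors}

\citet{DNO25} propose two eventually single-atom priors. In the nested version, $S_j=\{g:u_g\le j\}$, where the $u_g-1$ are independent Poisson variables. In the symmetric version, $b_0$ common atoms are followed by $b_1$ atoms of group~1 alone, $b_2$ atoms of group~2 alone, and so on, after which all atoms are common. Here $b_0,\dots,b_G$ are independent Poisson variables. All Poisson means are positive.

\begin{cor}\label{cor:pois}
Let $G\ge2$ and let $q_{1:G}$ be a singular target with regular components, labeled so that $\kappa_1\le\dots\le\kappa_G$. Its cost is
\[
\sum_{g=1}^G(G-g+1)\kappa_g\quad\text{(nested version)},\qquad
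2\sum_{g=1}^{G-1}\kappa_g+\kappa_G\quad\text{(symmetric version)}.
\]
\end{cor}

When all $\kappa_g$ equal $\kappa$, the Bernoulli, symmetric and nested priors thus have costs $G\kappa$, $(2G-1)\kappa$ and $G(G+1)\kappa/2$. These constants do not involve $\alpha$, the $\pi_g$ or the Poisson means, so the ranking cannot be changed by tuning.

\section{Consequences for mixture models}\label{sec:mix}

Let $\Theta=\R\times(0,\infty)$, let $\phi_\theta$ be the Gaussian density with parameters $\theta=(\mu,\sigma^2)$, and model sample $g$ as iid from $f_g=\int\phi_\theta\,p_g(d\theta)$. We denote the posterior by $\Pi(\cdot\mid y_{1:G})$. The symbols $\Pr^0$ and $\E^0$ refer to independent samples $y_g$ of sizes $n_g$ from true densities $f_g^0$, and $n=\sum_gn_g$. The criterion of Section~\ref{sec:support} survives smoothing by the kernel.

\begin{prop}\label{prop:cons}
If the conditions of Proposition~\ref{prop:support} hold and the $f_g^0$ are bounded with compact support, then $\E^0\Pi(\max_g\|f_g-f_g^0\|_1>\eps\mid y_{1:G})\to0$ for every $\eps>0$, as $n\to\infty$ with each $n_g/n$ bounded away from zero. If those conditions fail, every vector of densities with pairwise disjoint compact supports has an $L_1$-neighborhood of zero prior and posterior probability.
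\end{prop}

For rates we use the usual prior mass condition for a \emph{single} DP mixture $f=\int\phi_\theta\,p(d\theta)$, with $p$ as in \eqref{eq:DP}. Let $n_g\ge3$, and let $\eps_g$ satisfy $a_g:=n_g\eps_g^2\ge\log n_g$ and
\begin{equation}\label{eq:KL}
\Pr\Big\{\int f_g^0\log\frac{f_g^0}{f}\le\eps_g^2,\ \int f_g^0\log^2\frac{f_g^0}{f}\le\eps_g^2\Big\}\ge e^{-a_g}.
\end{equation}
Set $k_g=\lceil5a_g/\log(1+1/\alpha)\rceil$.

\begin{prop}\label{prop:rate}
\begin{enumerate}
\item[(a)] Suppose that \eqref{eq:KL} holds for all groups and that $A=\sum_ha_h-\log\Phi_k(1/n)$ is finite. With $C$ depending only on $\alpha$, for each $g$,
\[
\E^0\,\Pi\big(\|f_g-f_g^0\|_1>C\sqrt{A/n_g}\ \big|\ y_{1:G}\big)\le C\sum_ha_h^{-1}.
\]
\item[(b)] Let $G\ge2$. Suppose that the $S_j$ are iid with $\rho=\Pr(S_1=\{g\})>0$, and that \eqref{eq:KL} holds for this one group $g$. With $C$ depending only on $\alpha$ and $\rho$,
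\[
\sup_{y_{-g}}\ \E^0\,\Pi\big(\|f_g-f_g^0\|_1>C\eps_g\ \big|\ y_g,y_{-g}\big)\le C/a_g .
\]
The expectation is over $y_g$. The supremum is over all sizes and values of the other samples for which their marginal likelihood is finite.
\end{enumerate}
\end{prop}

Part (b) covers Bernoulli thinning with fixed $\pi_1,\dots,\pi_G$. It gives a precise form to the protection against excessive borrowing that \citet{DNO25} observed in simulations. For instance, if $f_g^0$ is a finite Gaussian mixture and $P_0$ is normal-inverse gamma, the rate is $\sqrt{\log n_g/n_g}$, even when the other samples are arbitrarily large and chosen adversarially, independently of $y_g$. With beta priors on the $\pi_g$ we obtain only (a), where then $A=O(\sum_ha_h)$. No tail condition on $P_0$ is needed; \citet{BW26} remove such conditions, by different means, in consistency results for a single location mixture.

\clearpage
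\appendix
\numberwithin{equation}{section}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proofs for Section~\ref{sec:support}}

\subsection{Auxiliary results}

An \emph{$m$-truncated DP} is the sum of the first $m$ terms of \eqref{eq:DP}, without normalization. The variables $-\log(1-v_j)$ are exponential with rate $\alpha$. A sum $Z_m$ of $m\ge0$ of them therefore satisfies
\begin{equation}\label{eq:gamma}
e^{-\alpha t}\frac{(\alpha t)^m}{m!}\le\Pr(Z_m\le t)\le\frac{(\alpha t)^m}{m!},\qquad t>0.
\end{equation}
We also use that $W(p,q)\le t$ whenever $p$ and $q$ dominate a common measure of mass at least $1-t$. The first lemma expresses the optimality of the greedy rule.

\begin{lemma}\label{lem:greedy}
Let $V_1\supseteq V_2\supseteq\cdots$ be sets of groups such that, for each $g$, at least $k_g$ indices $j$ satisfy $S_j\cap V_j=\{g\}$. Then $U_j\subseteq V_j$ for all $j$, and $D_k<\infty$. Moreover, $k\le k'$ implies $D_k\le D_{k'}$ and $\Phi_k(x)\ge\Phi_{k'}(x)$ for $x\le1$.
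\end{lemma}

\begin{proof}
Let $N_{j,g}$ count the steps $i\le j$ assigned to $g$, and let $N'_{j,g}$ count those with $S_i\cap V_i=\{g\}$. We show by induction that $N_{j,g}\ge\min(N'_{j,g},k_g)$ for all $g$. This is clear for $j=0$; assume it for $j-1$. If $g\notin V_j$, then $N'_{j-1,g}\ge k_g$ because the sets decrease, and so $g\notin U_j$. Hence $U_j\subseteq V_j$. If now $S_j\cap V_j=\{g\}$, either $g$ has already filled its quota, or $S_j\cap U_j=\{g\}$ and step $j$ is assigned to $g$. This completes the induction and shows that all quotas are filled.

If $k\le k'$ and $D_{k'}<\infty$, take for $V_j$ the waiting sets under $k'$. Every collision under $k$ is then a collision under $k'$. Finally, $x^m/m!$ is nonincreasing in $m$ for $x\le1$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $t>0$ and $\Pr(D_k<\infty)>0$. There is an event of probability at least $e^{-\alpha t}\Phi_k(\alpha t)$ on which $p_g\ge e^{-t}\tilde p_g$ for all $g$, where, conditionally on the event, the $\tilde p_g$ are independent $k_g$-truncated DPs.
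\end{lemma}

\begin{proof}
Condition on an array with $D_k<\infty$. Build $\tilde p_g$ by stick-breaking from the pairs $(v_j,\theta_j)$ at the steps assigned to $g$. Let $Z$ be the sum of $-\log(1-v_j)$ over the collisions. The index sets involved are now fixed and disjoint, so $\tilde p_1,\dots,\tilde p_G,Z$ are independent, and the laws of the $\tilde p_g$ do not depend on the array. While $g$ is waiting, each step with $g\in S_j$ is assigned to $g$ or is a collision. Hence $p_g\ge e^{-Z}\tilde p_g$. Take the event $\{D_k<\infty,\ Z\le t\}$ and apply \eqref{eq:gamma}.
\end{proof}

For the converse, define the overlap of the weights by
\[
\Xi=\sum_{g<h}\sum_{j\ge1}\min(\omega_{j,g},\omega_{j,h}).
\]
We say that the weights are \emph{$(k,\eta)$-spread} if, for each $g$, every collection of fewer than $k_g$ of the weights $\omega_{j,g}$ has sum less than $1-2\eta$.

\begin{lemma}\label{lem:upper}
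For $0<\eta\le1/4$ and $0<s\le\eta^2$,
\[
\Pr\{\Xi\le s\text{ and the weights are $(k,\eta)$-spread}\}
\le\Phi_k\Big(\frac{2\alpha s}{\eta}\Big)\prod_{g=1}^G\frac{\{\alpha\log(1/\eta)\}^{k_g-1}}{(k_g-1)!}.
\]
\end{lemma}

\begin{proof}
Work on the event in question. Put $V_j=\{g:R_{j,g}>\eta\}$ and $J=\{j:|S_j\cap V_j|\ge2\}$. If $g\ne h$ both belong to $S_j\cap V_j$, then $\min(\omega_{j,g},\omega_{j,h})\ge\eta v_j$. Therefore
\begin{equation}\label{eq:J}
\sum_{j\in J}v_j\le s/\eta\le\eta .
\end{equation}
Almost surely $R_{j,g}\downarrow0$, so the weights $\omega_{j,g}$ over the steps with $g\in V_j$ sum to at least $1-\eta$. As $\omega_{j,g}\le v_j$, the steps with $S_j\cap V_j=\{g\}$ carry at least $1-2\eta$. Since the weights are spread, there are at least $k_g$ such steps. Lemma~\ref{lem:greedy} gives $D_k<\infty$ and $U_j\subseteq V_j$.

This inclusion has two consequences. First, all collisions lie in $J$. By \eqref{eq:J}, and since $-\log(1-v)\le2v$ for $v\le1/4$, the sum of $-\log(1-v_j)$ over the collisions is at most $2s/\eta$. Second, $R_{j,g}>\eta$ at the last step $j$ assigned to $g$. So the sum of $-\log(1-v_i)$ over the first $k_g-1$ steps assigned to $g$ is at most $\log(1/\eta)$.

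Given the array, these $G+1$ inequalities concern fixed disjoint sets of indices. Multiply their probabilities, using \eqref{eq:gamma}, and average over the arrays with $D_k<\infty$.
\end{proof}

\begin{lemma}\label{lem:overlap}
If $q_{1:G}$ is singular and $s>0$, then $\Xi\le s$ on $B_\eps(q_{1:G})$ for all small $\eps$. If the supports of the $q_g$ are at mutual distances at least $\Delta\in(0,1]$, then $\Xi\le G^2\eps/\Delta$ on $B_\eps(q_{1:G})$.
\end{lemma}

\begin{proof}
Fix $g<h$, a nonempty closed set $K$ and $\Delta\in(0,1]$. The function $\psi=\min\{\dist(\cdot,K)/\Delta,1\}$ is $(1/\Delta)$-Lipschitz for the truncated metric. A minimum is at most any convex combination, so on $B_\eps(q_{1:G})$
\[
\sum_j\min(\omega_{j,g},\omega_{j,h})\le\int\psi\,dp_g+\int(1-\psi)\,dp_h
\le\int\psi\,dq_g+\int(1-\psi)\,dq_h+\frac{2\eps}{\Delta}.
\]
For separated supports, $K=\supp q_g$ makes the last two integrals vanish. In general, inner regularity provides $K$ with $q_h(K)=0$ and $q_g(K)$ arbitrarily close to one. Both integrals are then as small as we wish once $\Delta$ is small, and it remains to take $\eps$ small.
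\end{proof}

\subsection{Proof of Proposition~\ref{prop:support}}

\emph{Targets in the support.} Let $q_g=\sum_{i\le k_g}w_{i,g}\delta_{x_{i,g}}$ with positive weights, and suppose that $\Pr(D_k<\infty)>0$. Fix $t>0$. The weights of a truncated DP have a positive density on $\{w_i>0,\ \sum_iw_i<1\}$, and $P_0$ has full support. So, with positive probability, for all $i$ and $g$ the $i$th weight of $\tilde p_g$ in Lemma~\ref{lem:lower} exceeds $e^{-t}w_{i,g}$ and its $i$th atom is within $t$ of $x_{i,g}$. Then $W(p_g,q_g)\le3t$ for all $g$, and $q_{1:G}$ is in the support.

Any $q_g$ is a weak limit of measures carried by finite subsets of $\supp q_g$, and the support is closed. Hence any target, singular or not, is in the support if $\Pr(D_k<\infty)>0$ for all $k$ with $k_g\le|\supp q_g|$. In particular, (ii) implies (i).

\emph{Necessity for singular targets.} Let $q_{1:G}$ be singular and in the support, and let $k_g\le|\supp q_g|$. For each $g$, choose $k_g$ disjoint open sets of positive $q_g$-mass. Take $\eta\in(0,1/4]$ such that all these masses exceed $2\eta$. By the portmanteau theorem, their $p_g$-masses exceed $2\eta$ on $B_\eps(q_{1:G})$ for small $\eps$. Fewer than $k_g$ atoms must miss one of the sets, so the weights are $(k,\eta)$-spread on this event. By Lemma~\ref{lem:overlap} we may also assume $\Xi\le\eta^2$ there. The event has positive probability, so Lemma~\ref{lem:upper} gives $\Pr(D_k<\infty)>0$.

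This proves the statement on singular targets, and that (iv) implies (ii). Also (i) implies (iv), because $\Theta$ contains $G$ disjoint countably infinite sets.

\emph{Equivalence of (ii) and (iii).} Suppose that the subsequence in (iii) occurs with $m=\max_gk_g$. Let $t_i$ be the last index of its $i$th block, and $t_0=0$. Put $V_j=\{g_i,\dots,g_G\}$ for $t_{i-1}<j\le t_i$, and $V_j=\emptyset$ for $j>t_G$. Lemma~\ref{lem:greedy} gives $D_k<\infty$.

Conversely, suppose that $D_k<\infty$ with all quotas equal to $Gm$. We argue as in the moving-knife procedure of \citet{Dub61}. Set $t_0=0$. Assume that $g_1,\dots,g_{i-1}$ have been chosen, and that every other group has been assigned at most $(i-1)(m-1)$ steps up to $t_{i-1}$. Each of these other groups will receive at least $m$ further steps. Let $t_i$ be the first time at which one of them has received $m$ steps after $t_{i-1}$, and call that group $g_i$. The groups still unchosen have received at most $i(m-1)<Gm$ steps up to $t_i$, so they are waiting throughout $(t_{i-1},t_i]$. They are therefore absent from $S_j$ at the $m$ steps just assigned to $g_i$. This produces the required subsequence, for an ordering that depends on $m$ and on the array. There are finitely many orderings, so under (ii) one of them works with positive probability for infinitely many $m$, and hence for all $m$.

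\emph{Nowhere density.} Suppose that $D_k=\infty$ almost surely for some $k$. The support then contains no target whose components have disjoint finite supports of sizes at least $k_g$. If $\Theta$ has no isolated points, every ball is infinite, and such targets are dense. The support is thus a closed set with empty interior. \qed

\section{Proofs for Section~\ref{sec:mass}}

\subsection{Auxiliary results}

In the next two lemmas, $q$ is one regular measure, $\kappa=\kappa(q)$, $\delta\in(0,1)$, and $k^\pm=\lceil(1\pm\delta)\kappa\eps^{-d}\rceil$.

\begin{lemma}\label{lem:spread}
There is $\eta\in(0,1/4]$ such that, for all small $\eps$, the conditions $W(p,q)<\eps$ and $|F|<k^-$ imply $p(F)<1-2\eta$.
\end{lemma}

\begin{proof}
There is a constant $C_0$ such that, for small $\eps$, some grid $\Gamma$ of at most $\delta\kappa\eps^{-d}/2$ points comes within $C_0\eps\le1$ of every point of $Q$. Choose $\eta$ with $1+2\eta C_0<(1-\delta/2)^{-1/d}$, and suppose that $p(F)\ge1-2\eta$. Couple $X\sim q$ and $Y\sim p$ so that $\E\min(|X-Y|,1)<\eps$. The distance from $X$ to $F\cup\Gamma$ is always at most $C_0\eps$, and it is at most $\min(|X-Y|,1)$ when $Y\in F$. Thus $e_m(q)\le(1+2\eta C_0)\eps$ for $m=\lfloor(1-\delta/2)\kappa\eps^{-d}\rfloor$. This is impossible for small $\eps$, since \eqref{eq:zador} gives $e_m(q)/\eps\to(1-\delta/2)^{-1/d}$.
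\end{proof}

For the lower bound, fixing the weights to total accuracy $\eps$ would lose a factor $\eps^{k^+}$ and change the leading constant. We constrain instead their partial sums along a path through $Q$.

\begin{lemma}\label{lem:path}
There are $c,C>0$ with the following property. For all small $\eps$ there is $r\in\{1,\dots,k^+\}$ such that, with probability at least $e^{-C\eps^{-d}}/k^+!$, an $r$-truncated DP $\tilde p$ satisfies
\[
W(p,q)<\eps\quad\text{for every probability measure }p\ge e^{-c\eps}\tilde p .
\]
\end{lemma}

\begin{proof}
Write $k=k^+$, let $\zeta$ be the side of $Q$, and put $C_1=\zeta(\sqrt d+1)$. Fix $A_0$ with $(2C_1+2)/A_0<1-(1+\delta)^{-1/d}$, and set $L=\lceil A_0/\eps\rceil$ and $M=L^d$. Divide $Q$ into $M$ congruent cubic cells, listed back and forth so that consecutive cells share a face. Suppose that two probability measures on the cell centers have cumulative masses, along this list, that differ by at most $1/M$ at every position. Transport along the list shows that their distance is at most $M\cdot M^{-1}\cdot\zeta/L=\zeta/L$.

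Take a measure on at most $k$ points of $Q$ at distance at most $e_k(q)$ from $q$; it exists because $Q$ is compact and convex. Move its atoms to the centers of their cells, and round its cumulative masses down to multiples of $1/M$. Rounding creates no new atom. We obtain a probability measure $q'$ with $r\le k$ atoms, each of mass at least $1/M$, and $W(q,q')\le e_k(q)+C_1/L$. Let $Q_1,\dots,Q_r$ be the interiors of the occupied cells, in the order of the list, and let $s_1<\dots<s_r=1$ be the corresponding cumulative masses.

Let $\tilde p=\sum_{i\le r}w_i\delta_{\theta_i}$. For a permutation $\tau$ of $\{1,\dots,r\}$, let $E_\tau$ be the event that
\[
\theta_{\tau(i)}\in Q_i,\qquad s_i-M^{-1}<w_{\tau(1)}+\dots+w_{\tau(i)}<s_i,\qquad i=1,\dots,r.
\]
On $E_\tau$ the missing mass $R=1-\sum_iw_i$ is less than $1/M$, and $\hat p=\tilde p+R\delta_{\theta_{\tau(r)}}$ satisfies $W(\hat p,q')\le C_1/L$. Put $c=1/(2A_0)$, so that $c\eps\le1/L$ for small $\eps$. If $p\ge e^{-c\eps}\tilde p$, then $W(p,\hat p)\le2/L$. Hence, by \eqref{eq:zador} and the choice of $A_0$, for small $\eps$
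\[
W(p,q)\le e_k(q)+(2C_1+2)/L<\eps .
\]

It remains to bound the probability of the union of the $r!$ disjoint events $E_\tau$. On the open simplex, $(w_1,\dots,w_r)$ has density
\[
\alpha^rR^{\alpha-1}\prod_{i<r}(1-w_1-\dots-w_i)^{-1}\ \ge\ \alpha^rR^{\alpha-1}.
\]
The intervals $(s_i-M^{-1},s_i)$ are disjoint, increasing and contained in $(0,1)$, so the constraints on the weights define a subset of that simplex. Passing to partial sums preserves volume. The constraints on the weights thus have probability at least $\alpha^{r-1}M^{-(r-1)-\alpha}$. Each $P_0(Q_i)$ is at least a constant times $1/M$. For some constant $c_1\in(0,1]$ we get
\[
\Pr\Big(\bigcup_\tau E_\tau\Big)\ge M^{-\alpha}\,r!\Big(\frac{c_1}{M^2}\Big)^r
\ge M^{-\alpha}\,k!\Big(\frac{c_1}{M^2}\Big)^k
\ge\frac{M^{-\alpha}}{k!}\Big(\frac{c_1k^2}{e^2M^2}\Big)^k .
\]
The second inequality uses $r\le k\le M^2$, valid for small $\eps$, and the third uses $k!\ge(k/e)^k$. Both $k$ and $M$ are of exact order $\eps^{-d}$, which gives the claim.
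\end{proof}

\subsection{Proof of Proposition~\ref{prop:mass}}

Apply Lemma~\ref{lem:path} to each $q_g$. It gives quotas $r=(r_1,\dots,r_G)\le k^+$, and we take the smallest of the constants $c$. Apply Lemma~\ref{lem:lower} with quotas $r$ and $t=c\eps$. Then
\[
\Pr\{B_\eps(q_{1:G})\}\ge e^{-\alpha c\eps}\,\Phi_r(\alpha c\eps)\,e^{-C\eps^{-d}}/k^+!,
\]
an inequality that is trivial if $\Pr(D_r<\infty)=0$. For $\alpha c\eps\le1$, Lemma~\ref{lem:greedy} gives $\Phi_r(\alpha c\eps)\ge\Phi_{k^+}(\alpha c\eps)$. As $\Phi_k$ is nondecreasing, \eqref{eq:lower} follows after enlarging $C$.

By Lemma~\ref{lem:spread}, there is $\eta$ such that the weights are $(k^-,\eta)$-spread on $B_\eps(q_{1:G})$ for small $\eps$. Disjoint compact supports are at mutual distances at least some $\Delta\in(0,1]$, so Lemma~\ref{lem:overlap} allows $s=G^2\eps/\Delta$ in Lemma~\ref{lem:upper}. For a singular target it allows $s=\min\{\eta^2,\eta/(2\alpha)\}$. The product over $g$ in Lemma~\ref{lem:upper} is at most $e^{C\eps^{-d}}/k^-!$. This proves both upper bounds. None of the constants involves the thinning law. \qed

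\subsection{Proof of Corollary~\ref{cor:bern}}

(a) Suppose that all probabilities in \eqref{eq:stop} are at least $c>0$. While some group is waiting, the next step is assigned with conditional probability at least $c$. Hence, for $x\le1$,
\[
c^{\,k_1+\dots+k_G}\le\Pr(D_k=0)\le\Phi_k(x)\le1 .
\]
Proposition~\ref{prop:support} gives full support, and Proposition~\ref{prop:mass} gives the cost on letting $\delta\downarrow0$. Suppose instead that \eqref{eq:stop} fails for $U$. At the first step $j$ assigned to a member of $U$ we would have $U\subseteq U_j$, and so $|S_j\cap U|=1$. Almost surely there is no such step. Thus $D_k=\infty$ for all $k$, and Proposition~\ref{prop:support} excludes every singular target.

(b) Partition the groups into classes with equal targets. One representative from each class gives a thinned-DDP with a singular target, so Proposition~\ref{prop:mass} and $\Phi_k(1)\le1$ provide the required upper bound on the probability.

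For the lower bound, let $r_i$ be given by Lemma~\ref{lem:path} for the target of the $i$th class. Require the first $r_1$ sets $S_j$ to equal the first class, the next $r_2$ to equal the second, and so on. This has probability at least $\Pr(\pi_{1:G}\in[c,1-c]^G)\,c^{G\sum_ir_i}$, which is $e^{-O(\eps^{-d})}$ for a small fixed $c>0$. Given this event, all members of the $i$th class dominate the same $r_i$-truncated DP, and these truncated DPs are independent across classes. Apply Lemma~\ref{lem:path} once for each class and let $\delta\downarrow0$.

(c) For $k=(m,m)$, the count $D_k$ is the number of occurrences of $\{1,2\}$ before either $\{1\}$ or $\{2\}$ has occurred $m$ times. By the strong law of large numbers, $D_k/m\to\pi/(1-\pi)$ almost surely. Fix an array with this property and take the point mass at it as the thinning law. For $m$ of order $\eps^{-d}$ and $x$ of order $\eps$,
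\[
-\log\Phi_k(x)=\log D_k!+D_k\log(1/x)\sim(d+1)D_k\log(1/\eps).
\]
Insert this in \eqref{eq:lower} and \eqref{eq:upper} and let $\delta\downarrow0$. \qed

\subsection{Proof of Corollary~\ref{cor:pois}}

A Poisson variable $N$ with mean $\lambda$ satisfies
\begin{equation}\label{eq:pois}
e^{-\lambda}\lambda^m/m!=\Pr(N=m)\le\Pr(N\ge m)\le\lambda^m/m! .
\end{equation}
For $m$ of order $\eps^{-d}$, the logarithms of all these quantities are asymptotic to $-dm\log(1/\eps)$. Below, $k$ stands for $k^+$ or $k^-$.

In the nested version the sets $S_j$ increase, so two groups that collide once collide forever. Thus $D_k\in\{0,\infty\}$, and $D_k=0$ exactly when the integer intervals $[u_g,u_g+k_g-1]$ are disjoint. For them to be disjoint in the order $g_1,\dots,g_G$, it is necessary that $u_{g_i}-1\ge k_{g_1}+\dots+k_{g_{i-1}}$ for all $i$, and equality for all $i$ is sufficient. Summing over the orderings and using \eqref{eq:pois},
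\[
-\log\Phi_k(x)\sim d\log(1/\eps)\min_{g_1,\dots,g_G}\sum_{i=1}^G(G-i)k_{g_i}.
\]
The minimum is attained when the quotas are in increasing order.

In the symmetric version, $D_k<\infty$ exactly when $b_g\ge k_g$ for all but at most one $g\in\{1,\dots,G\}$, and then $D_k=b_0$. For $x\le1$, the factor $\E(x^{b_0}/b_0!)$ lies between $\Pr(b_0=0)$ and one. Hence
\[
-\log\Phi_k(x)\sim d\log(1/\eps)\Big(\sum_gk_g-\max_gk_g\Big).
\]
In both cases, apply Proposition~\ref{prop:mass} and let $\delta\downarrow0$. \qed

\section{Proofs for Section~\ref{sec:mix}}

\subsection{A testing lemma}

Fix a group $g$. Let $\mathcal F_H$ be the set of densities within $L_1$-distance $4\sqrt{H/n_g}$ of the set of mixtures of at most $H$ Gaussians. If some $H$ atoms of $p_g$ carry mass at least $1-1/n_g$, then $f_g\in\mathcal F_H$. Since $p_g$ is a DP, Markov's inequality gives
\begin{equation}\label{eq:sieve}
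\Pr(f_g\notin\mathcal F_H)\le n_g\beta^H,\qquad\beta=\alpha/(\alpha+1).
\end{equation}
Put $\Lambda_h(f)=\prod_if(y_{i,h})/f_h^0(y_{i,h})$. The next lemma applies to any prior on the densities of a collection of samples that includes sample $g$. We write $\mathcal L$ for the prior mean of the product of the $\Lambda_h(f_h)$ over those samples. The tests follow the method of \citet{Yat85}.

\begin{lemma}\label{lem:test}
Let $A\ge1$, $H\ge3A$ and $c\in(0,1]$. Suppose that $f_g^0\in\mathcal F_H$ and that $f_g\notin\mathcal F_H$ has prior probability at most $e^{-5A}$. With a universal constant $C_2$, the posterior probability of $\{\|f_g-f_g^0\|_1>C_2\sqrt{H/n_g}\}$ has expectation at most $\Pr^0(\mathcal L<ce^{-4A})+3e^{-A}/c$.
\end{lemma}

\begin{proof}
For a signed measure $\nu$ on $\R$, let $\|\nu\|_*$ be the supremum of $|\nu(T)|$ over unions $T$ of at most $4H$ intervals. A nontrivial linear combination of $m$ Gaussian densities with distinct variances has at most $2(m-1)$ zeros \citep{Kal10}. So two mixtures $f,f'$ of at most $H$ Gaussians satisfy $\|f-f'\|_1=2\|f-f'\|_*$ when all variances are distinct, and in general by continuity. With $u=\sqrt{H/n_g}$, the triangle inequality gives
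\begin{equation}\label{eq:yat}
\|f-f_g^0\|_1\le2\|f-f_g^0\|_*+16u,\qquad f\in\mathcal F_H .
\end{equation}

The sets $T$ form a class of Vapnik--Chervonenkis dimension $8H$. For the empirical measure $\hat P$ of $n_g$ observations from any density $f$, we therefore have $\E\|\hat P-f\|_*\le C_3u$ with $C_3$ universal. By the bounded difference inequality, $\|\hat P-f\|_*>(C_3+1)u$ has probability at most $e^{-2H}$ \citep[Chapters~2--4]{Dev01}.

Reject when $\|\hat P-f_g^0\|_*>(C_3+1)u$, and put $C_2=4C_3+20$. By \eqref{eq:yat}, this test errs with probability at most $e^{-2H}\le e^{-6A}$, both under $f_g^0$ and under any $f\in\mathcal F_H$ with $\|f-f_g^0\|_1>C_2u$. By Fubini's theorem, the numerator of the posterior probability, multiplied by the indicator of acceptance, has expectation at most $e^{-6A}+e^{-5A}$. The denominator is $\mathcal L$. The expected posterior probability is thus at most
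\[
{\Pr}^0(\mathcal L<ce^{-4A})+e^{-6A}+c^{-1}e^{4A}(e^{-6A}+e^{-5A}).\qedhere
\]
\end{proof}

For $b\in(0,1)$ we write $H(A,b)=\lceil\{3+6/\log(1/b)\}A\rceil$. Then $n_gb^{H(A,b)}\le e^{-5A}$ whenever $A\ge\log n_g$.

\subsection{Proof of Proposition~\ref{prop:cons}}

Assume full weak support and fix $\gamma>0$. For each $g$ there is a finite Gaussian mixture $f_g^*$ with $\int f_g^0\log(f_g^0/f_g^*)<\gamma$. To see this, take finite mixtures $f'_m\to f_g^0$ almost everywhere, which is possible by $L_1$-density, and consider $(1-t)f'_m+t\phi_{(0,1)}$. On the support of $f_g^0$ the logarithmic ratio is bounded above uniformly in $m$. By Fatou's lemma, the upper limit of the divergences is at most $-\log(1-t)$.

Around the distinct component parameters of $f_g^*$, choose disjoint open balls in which the kernel is at least $e^{-\gamma/2}$ times the kernel at the center, throughout the support of $f_g^0$. Require $p_g$ to give each ball more than $e^{-\gamma/2}$ times the corresponding weight, for all $g$. This defines a nonempty open set, which has some prior probability $c_0>0$. On it, $f_g\ge e^{-\gamma}f_g^*$ on the support of $f_g^0$. By the law of large numbers, with probability tending to one,
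\[
\mathcal L\ge c_0e^{-n\gamma}\prod_g\Lambda_g(f_g^*)\ge e^{-4n\gamma}.
\]
Take $A=n\gamma$ and $H=H(A,\beta)$. Pinsker's inequality gives $\|f_g^0-f_g^*\|_1\le\sqrt{2\gamma}$, so $f_g^0\in\mathcal F_H$ for large $n$. By \eqref{eq:sieve} and Lemma~\ref{lem:test}, the posterior concentrates within a constant multiple of $\sqrt{\gamma n/n_g}$ of $f_g^0$. The constant does not depend on $\gamma$, and consistency follows.

Now suppose that $D_k=\infty$ almost surely for some $k$, and let $m=\max_gk_g$. Apply Lemma~\ref{lem:upper} with $\eta=1/4$ and $s=1/16$. Almost surely, either $\Xi>1/16$ or some weight $\omega_{j,g}$ is at least $1/(2m)$. Let the $f_g^0$ have disjoint compact supports, and suppose that $\|f_g-f_g^0\|_1\le\gamma$ for all $g$. We show that both alternatives are impossible for small $\gamma$.

First, $\sum_j\min(\omega_{j,g},\omega_{j,h})\le\int\min(f_g,f_h)\le2\gamma$ for $g\neq h$, so $\Xi\le G^2\gamma$. Second, $\omega_{j,g}\ge1/(2m)$ implies
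\[
\gamma\ge\inf_{\theta\in\Theta}\int\Big(\frac{\phi_\theta}{2m}-f_g^0\Big)_+ .
\]
The integral is continuous in $\theta$, and it is positive because $f_g^0$ has compact support. It equals $1/(2m)-\int\min\{\phi_\theta/(2m),f_g^0\}$. Any sequence leaving the compact subsets of $\Theta$ has a subsequence along which $\phi_\theta\to0$ almost everywhere, and along it the integral tends to $1/(2m)$ by dominated convergence. The infimum is therefore positive. \qed

\subsection{Proof of Proposition~\ref{prop:rate}}

\emph{Truncating a single DP mixture.} Let $f$ be the DP mixture in \eqref{eq:KL}, and let $\tilde f\le f$ be the sum of its first $k_g$ terms, of total mass $1-R$. By the choice of $k_g$, and since $n_g\le e^{a_g}$,
\[
n_g\E R=n_g\beta^{k_g}\le e^{-4a_g}.
\]
Thus $\Pr(R>1/n_g)<e^{-a_g}$, and some realization in the event of \eqref{eq:KL} has $R\le1/n_g$. By Pinsker's inequality, $f_g^0$ is within $\sqrt2\,\eps_g+2/n_g\le4\eps_g$ of a mixture of $k_g$ Gaussians. Consequently
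\begin{equation}\label{eq:truth}
f_g^0\in\mathcal F_H\quad\text{whenever }H\ge\max(k_g,a_g).
\end{equation}

By Lemma~8.1 of \citet{GGV00}, the prior mean $\E\Lambda_g(f)$ is at least $e^{-2a_g}$ times the probability in \eqref{eq:KL}, outside a set of samples of probability at most $1/a_g$. Moreover, the difference $\E\Lambda_g(f)-\E\Lambda_g(\tilde f)$ is nonnegative, and its $\E^0$-expectation is at most $\E\{1-(1-R)^{n_g}\}\le e^{-4a_g}$. So it exceeds $e^{-3a_g}/2$ with probability at most $2e^{-a_g}$. As $a_g\ge\log3$, we conclude that
\begin{equation}\label{eq:evid}
{\Pr}^0\{\E\Lambda_g(\tilde f)<e^{-4a_g}\}\le3/a_g .
\end{equation}

\emph{Part (a).} Apply Lemma~\ref{lem:lower} with $t=1/(\alpha n)$, and then \eqref{eq:evid} to each group. Outside a set of probability at most $3\sum_ha_h^{-1}$,
\[
\mathcal L\ge e^{-1/n}\Phi_k(1/n)\,e^{-nt}\prod_he^{-4a_h}\ge e^{-1-1/\alpha}e^{-4A}.
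\]
Take $H=H(A,\beta)$, which is at least $\max(k_g,a_g)$ and at most a constant times $A$. The claim follows from \eqref{eq:sieve}, \eqref{eq:truth} and Lemma~\ref{lem:test}.

\emph{Part (b).} Call step $j$ private if $S_j=\{g\}$. The triples $(S_j,v_j,\theta_j)$ are iid, so the following three objects are independent: the sequence of indicators of the private steps, the sequence of pairs $(v_j,\theta_j)$ at the private steps, and the sequence of triples at the other steps. Every $p_h$ with $h\ne g$ is a function of the third object alone. Under $\Pi'=\Pi(\cdot\mid y_{-g})$, the first two objects therefore keep their prior joint law, whatever $y_{-g}$ is. The posterior of $f_g$ given all the data is obtained by updating $\Pi'$ with $y_g$, and we apply Lemma~\ref{lem:test} to this one-sample problem.

With $\Pi'$-probability $\rho^{k_g}$ the first $k_g$ steps are private, and then $p_g$ dominates the truncated DP built from them. Put $A=a_g+k_g\log(1/\rho)$. By \eqref{eq:evid}, $\mathcal L\ge\rho^{k_g}e^{-4a_g}\ge e^{-4A}$ outside a set of probability at most $3/a_g$.

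Next, $R_{H+1,g}$ is at most the product of $1-v_j$ over the private steps $j\le H$. This product depends only on the first two objects, so its $\Pi'$-mean is $b^H$, where $b=1-\rho/(\alpha+1)\ge\beta$. Hence $\Pi'(f_g\notin\mathcal F_H)\le n_gb^H$. Take $H=H(A,b)$ and use \eqref{eq:truth}. Both $A$ and $H$ lie between $a_g$ and a multiple of $a_g$ that depends only on $\alpha$ and $\rho$, so Lemma~\ref{lem:test} gives the claim. \qed

\subsection{The rate at finite mixtures}

Let $f_g^0=\sum_{i\le m}w_i\phi_{(\mu_i,\sigma_i^2)}$, and let $P_0$ have a positive continuous density. With probability at least $n_g^{-C}$, for each $i\le m$ the $i$th term of \eqref{eq:DP} has weight above $(1-1/n_g)w_i$, mean within $1/n_g$ of $\mu_i$, and variance between $(1+1/n_g)\sigma_i^2$ and $(1+2/n_g)\sigma_i^2$. For $\sigma>\sigma_i$,
\[
\phi_{(\mu_i,\sigma_i^2)}/\phi_{(\mu,\sigma^2)}\le(\sigma/\sigma_i)\exp\big[(\mu-\mu_i)^2/\{2(\sigma^2-\sigma_i^2)\}\big],
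\]
so $f\ge e^{-C'/n_g}f_g^0$ on this event. Using $\log^2x\le x-1$ for $x\ge1$ and $\int(f-f_g^0)_+=\int(f_g^0-f)_+\le C'/n_g$, both integrals in \eqref{eq:KL} are $O(1/n_g)$. Thus \eqref{eq:KL} holds with $a_g$ a constant multiple of $\log n_g$.

\end{document}
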